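# The Price of Never Stepping Down: Limits of Cost-Ordered LLM Escalation under Ordered Difficulty

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** A controller pays for calls to large language models (LLMs) until one succeeds or it gives up. The difficulty of the task is hidden. Bu, Tang, and Zhang (2026) propose Escalator policies, which never return to a cheaper configuration. They prove optimality for two configurations and two difficulty levels under a single-crossing condition. For general menus they prove a competitive ratio below $5.2\kappa$, where $\kappa$ measures how much relative effectiveness varies with difficulty. We ask how far these results can be improved.

**Methodology/results:** We assume finitely many states, ordered by difficulty, with known success probabilities. An unrestricted randomized policy is then 4-competitive. Suppose also that dearer configurations are at least as likely to succeed, and let $\Delta$ be the reward divided by the lowest call cost. Over menus of any size, the best Escalator has worst-case ratio $\Theta(\sqrt{\Delta/\log\Delta})$. For fixed $m$ and $k$, with $m$ configurations and at most $k-1$ steps down, the worst-case ratio is $\Theta(\min\{\kappa,\Delta^{(m-1)/(km+m-1)}\})$. Both lower bounds hold even with randomization or a known prior. Under single crossing, in contrast, an Escalator is exactly optimal for every menu and prior, and a deterministic prior-free Escalator is 4-competitive. No policy guarantees a smaller constant on this class.

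**Managerial implications:** Knowing that dearer models are stronger does not justify one-way escalation. What matters is whether a dearer model keeps its advantage in cost per success as tasks become harder.

**Keywords:** LLM routing, sequential search, competitive analysis, lower bounds, single crossing

## 1. Introduction

When answers can be verified, a firm can retry a task until an answer passes. A natural rule starts with a cheap model and moves to dearer ones as failures accumulate. Bu et al. (2026) formalize this rule as the *Escalator policy* in their OSCAR framework for optimization modeling.

Their first theorem concerns two configurations, two improvable states and a known prior. It shows that an Escalator is optimal under three conditions: states are ordered by difficulty, configurations are ordered by capability, and costs per success cross in only one direction. Their second theorem needs none of these conditions. It gives a prior-free Escalator whose expected loss is less than $5.2\kappa$ times that of a clairvoyant who knows the state.

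These results leave open whether the factor $\kappa$ is a cost of not knowing the state or a cost of refusing to step down. We show that, when states are ordered by difficulty, not knowing the state costs at most a factor 4. The rest is due to the refusal to step down, and it can be polynomially large even when dearer configurations are always at least as capable.

### 1.1. Our Contributions

We work in the model of Bu et al. (2026), with finitely many states ordered by difficulty.

- **Matching bounds on the price of escalation.** When capability is also ordered, the worst-case ratio of the best Escalator is $\Theta(\sqrt{\Delta/\log\Delta})$ over all menus (Theorem 3). For each fixed menu size and number of steps down, we find the worst-case ratio up to a constant (Theorem 2). In particular, linear dependence on $\kappa$ is unavoidable for Escalators, already with two configurations.

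- **A guarantee for each instance.** We define an index $\chi_1\le\kappa$ and give a deterministic Escalator with ratio at most $4\chi_1$. On the same instance, no Escalator has ratio below $\chi_1/(m+1)$ (Theorem 1).

- **Exact optimality for general menus.** Under single crossing, the two-by-two optimality theorem extends to any numbers of configurations and states, without the capability condition. The optimal prior-free ratio on this class is exactly 4 (Theorem 4).

### 1.2. Managerial Insights

- **Compare costs per success across difficulty levels.** A strong model may be the economical choice for moderate tasks but no better than a cheap model on very hard ones. Repeated failure is then a reason to return to the cheap model.

- **A few passes through the menu help considerably.** With ordered difficulty and capability, $k$ passes give a ratio of $O(\Delta^{1/(k+1)})$. A logarithmic number of passes gives a constant ratio.

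### 1.3. Related Literature

**LLM routing and retries.** The closest work is Bu et al. (2026). We take from it the model, the benchmark, the parameter $\kappa$ and the two-by-two versions of our conditions. We also reuse its adjacent-interchange identity and its auxiliary model. Chen et al. (2023) study learned LLM cascades. Liu et al. (2026) choose cascades that call each model at most once when only marginal success rates are known. Guo et al. (2026) treat one configuration with an unknown success probability and obtain a limiting optimal ratio of about 1.478. Dughmi et al. (2026) obtain a constant-factor guarantee for allocating generation and verification under a monotonicity assumption on reward scores.

**Restart strategies.** Restarting a randomized algorithm is a related problem, in which configurations are cutoff times. The universal sequence of Luby et al. (1993) keeps returning to short cutoffs and loses a logarithmic factor. Wu and van Beek (2007) show that geometrically increasing cutoffs can be unboundedly worse than the best fixed cutoff. Our lower bounds cover every increasing schedule, including schedules tailored to the instance and the prior.

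**Methodological foundations.** Our policies are smoothed forms of doubling (Chrobak and Kenyon-Mathieu 2006), and one uses the standard device of Poissonization. The constant 4 is familiar from doubling and from min-sum covering (Feige et al. 2004, Streeter and Golovin 2008). Our use of single crossing follows Karlin (1968) and Milgrom and Shannon (1994).

## 2. The Model and a Preliminary Example

### 2.1. Sequential Search with Limited Descents

**Model primitives.** There are $m\ge2$ configurations with costs $0<c_1\le\dots\le c_m$. The hidden state lies in $\Theta=\mathcal D\cup\{o\}$, where $\mathcal D=\{1,\dots,n\}$ and $o$ is ordered last. Given the state $\theta$, calls are independent, and a call to $a$ succeeds with probability $q_{a,\theta}$. We have $q_{a,\theta}\in(0,1)$ for $\theta\in\mathcal D$ and $q_{a,o}=0$.

The first success earns $G$ and ends the search. We write $\Delta=G/c_1$ and assume $\Delta\ge1$. The controller knows all these data except $\theta$.

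**Plans and losses.** Giving up forfeits $G$. We therefore treat *stop* as action $m+1$, with cost $c_{m+1}=G$ and success probability 1 in every state. A plan $\pi=(a_1,a_2,\dots)$ lists the actions taken while all calls fail. It either ends with stop or is infinite. Its expected loss is
$$
C(\pi\mid\theta)=\sum_i c_{a_i}\prod_{j<i}(1-q_{a_j,\theta}). \tag{1}
$$
This is $G-V(\pi\mid\theta)$ in the notation of Bu et al. (2026).

Let $\gamma_{a,\theta}=c_a/q_{a,\theta}$ be the cost per success. A clairvoyant repeats the best action and loses
$$
L_\theta=\min_{1\le a\le m+1}\gamma_{a,\theta}.
$$
The competitive ratio is $\mathrm{CR}(\pi)=\max_\theta C(\pi\mid\theta)/L_\theta$. For a randomized policy, the loss is also averaged over the choice of plan. For a prior $\mu$, we write $C_\mu(\pi)$ and $L_\mu$ for the prior means of the two losses.

With $x_{a,\theta}=-\ln(1-q_{a,\theta})$, the parameter of Bu et al. (2026) is
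$$
\kappa=\min_{s_1,\dots,s_m>0}\ \max_{\theta\in\mathcal D}\ \frac{\max_{a\le m} x_{a,\theta}/s_a}{\min_{a\le m} x_{a,\theta}/s_a}.
$$

**Rides.** A *descent* is an index $i$ with $a_{i+1}<a_i$. A *$k$-ride plan* has at most $k-1$ descents, so Escalators are the one-ride plans. Let $\mathrm{CR}_k^{\rm det}$ be the infimum of $\mathrm{CR}$ over $k$-ride plans, and let $\mathrm{CR}_k^{\rm rand}$ be the infimum over distributions on them. For a controller that knows the prior, define
$$
\mathrm{CR}_k^{\rm prior}=\sup_\mu\ \inf_{k\text{-ride }\pi}\ \frac{C_\mu(\pi)}{L_\mu}.
$$
Averaging gives $\mathrm{CR}_k^{\rm prior}\le \mathrm{CR}_k^{\rm rand}\le \mathrm{CR}_k^{\rm det}$. A lower bound on the first quantity thus applies to all three.

**Structural conditions.** Each result states which of the following conditions it uses.

**Assumption 1.**

1. **(i) Ordered difficulty.** For each $a$, $q_{a,\theta}$ is nonincreasing in $\theta$.
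2. **(ii) Ordered capability.** For each $\theta$, $q_{a,\theta}$ is nondecreasing in $a$.
3. **(iii) Single crossing.** There are no configurations $a<a'$ and states $\theta<\theta'$ in $\mathcal D$ with $\gamma_{a',\theta}<\gamma_{a,\theta}$ and $\gamma_{a',\theta'}>\gamma_{a,\theta'}$.

These extend the first three conditions of Bu et al. (2026) to general menus, with ties allowed in (i). Under (i), $L_\theta$ is nondecreasing in $\theta$.

### 2.2. A Preliminary Example

Take $b>4$, $c_1=1$, $c_2=b$ and $G=b^3$, with the following probabilities.

| State | $q_{1,\theta}$ | $q_{2,\theta}$ | $\gamma_{1,\theta}$ | $\gamma_{2,\theta}$ |
|---|---|---|---|---|
| 1 (easy) | $2/b^2$ | $1/2$ | $b^2/2$ | $2b$ |
| 2 (hard) | $1/b^2$ | $1/b^2$ | $b^2$ | $b^3$ |

This instance satisfies every structural condition of the two-by-two theorem of Bu et al. (2026) except single crossing. A good plan tries configuration 2 a few times and then moves down to configuration 1. An Escalator must instead waste cheap calls in the easy state, waste dear calls in the hard state, or give up. Lemma 2 below shows that every Escalator has ratio at least $b/6$.

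## 3. Routing Control: The Price of Escalation

### 3.1. A Competitive Guarantee for Each Instance

Let $N=km$. The *$k$-ride track* lists the menu $k$ times and then stops:
$$
(w_1,\dots,w_{N+1})=(1,\dots,m,\ \dots,\ 1,\dots,m,\ m+1).
$$
Every $k$-ride plan consists of consecutive blocks, possibly empty, in which block $i$ repeats action $w_i$.

A *selection* $\sigma$ assigns an action to each state of $\mathcal D$. Its *stretch* is $\max_{\theta\in\mathcal D}\gamma_{\sigma(\theta),\theta}/L_\theta$. It is a *$k$-ride selection* if $\sigma(\theta)=w_{p(\theta)}$ for a nondecreasing map $p$. Let $\chi_k$ be the least stretch of a $k$-ride selection. This index measures how closely $k$ passes through the menu can follow the clairvoyant's choice as difficulty rises.

A *chain* is a sequence $\theta_1\le\dots\le\theta_{N+1}$ in $\mathcal D$. Chains give a dual description of the index.

**Lemma 1 (Dual form).**
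$$
\chi_k=\max_{\text{chains}}\ \min_{1\le i\le N+1}\frac{\gamma_{w_i,\theta_i}}{L_{\theta_i}}.
$$

The next lemma turns any chain into a hard prior.

**Lemma 2 (Chain inequality).** *Suppose Assumption 1(i) holds. For every chain, there is a prior $\mu$ under which every $k$-ride plan satisfies*
$$
\frac{C_\mu(\pi)}{L_\mu}\ \ge\ \left(\sum_{i=1}^{N+1}\frac{L_{\theta_i}}{\gamma_{w_i,\theta_i}}\right)^{-1}.
$$

In the hardest state of the chain, the search must end in some block. If block $i$ contributes much to this, then the plan spends heavily on $w_i$ in state $\theta_i$, where that action is a poor choice. In Section 2.2, the chain $(1,2,2)$ gives the sum $4/b+1/b+1/b$, and hence the bound $b/6$.

**The construction of a policy.** We now turn a selection into a plan. The plan keeps a rising level $B$ and uses an action whose cost per success is at most $B$ in all sufficiently easy states.

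> **Algorithm 1 (Following a selection).**
>
> *Input:* a selection $\sigma$ with stretch at most $\rho$.
>
> 1. Set $\sigma(\theta)$ to stop for every $\theta\in\Theta$ with $\rho L_\theta\ge G$.
> 2. For $B\ge\rho L_1$, let $a(B)=\sigma(\theta)$, where $\theta$ is the last state with $\rho L_\theta\le B$.
> 3. Generate levels $B_1<B_2<\cdots$ by one of three rules.
>    - **Rule R.** Use the points of a Poisson process on $[\rho L_1,\infty)$ with intensity $2/c_{a(B)}$.
>    - **Rule D.** Set $B_1=\rho L_1$ and $B_{i+1}=B_i+c_{a(B_i)}/(1+\sqrt2)$.
>    - **Rule E** (for one-ride selections). Set $B_1=\rho L_1$, and let $B_{i+1}$ be the least solution of $B=B_i+c_{a(B)}/2$.
> 4. Take actions $a(B_1),a(B_2),\dots$ until a call succeeds or the action is stop.

**Lemma 3 (Tracking).** *Suppose Assumption 1(i) holds. Algorithm 1 has ratio at most $4\rho$ under Rule R and at most $(3+2\sqrt2)\rho$ under Rule D. For a one-ride selection, Rule E is well defined and has ratio at most $4\rho$. A $k$-ride selection always produces a $k$-ride plan.*

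**Theorem 1 (Instance-wise bounds).** *Suppose Assumption 1(i) holds.*

*(a) For every $k\ge1$,*
$$
\frac{\chi_k}{km+1}\le \mathrm{CR}_k^{\rm prior}\le \mathrm{CR}_k^{\rm rand}\le4\chi_k .
$$

*(b) We have $\mathrm{CR}_1^{\rm det}\le4\chi_1$, and $\mathrm{CR}_k^{\rm det}\le(3+2\sqrt2)\chi_k$ for every $k$.*

*(c) With no limit on descents, some randomized policy has ratio at most 4, and some deterministic plan has ratio at most $3+2\sqrt2<5.83$.*

By part (c), the least loss of an unrestricted plan lies between $L_\mu$ and $4L_\mu$ for every prior. Our lower bounds on $\mathrm{CR}_k^{\rm prior}$ therefore also hold, after division by 4, against the best plan that does *not* know the state.

The proofs for this subsection are in Appendix EC.1.

### 3.2. The Worst Case for a Menu of Given Size

We first bound the index.

**Proposition 1 (Size of the index).** *Suppose Assumption 1(i) holds, and let*
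$$
\alpha=\frac{m-1}{km+m-1}.
$$

*(a) Under Assumption 1(iii), $\chi_1=1$.*

*(b) With no further assumption, $\chi_k\le\chi_1\le\kappa$.*

*(c) Under Assumption 1(ii), $\chi_k\le\Delta^\alpha$.*

Part (b) shows that, with ordered difficulty, the guarantee $4\chi_1$ is always smaller than $5.2\kappa$. The next family shows that parts (b) and (c) are tight together.

**The sawtooth instance.** Fix $b\ge1$. Let $c_a=b^{a-1}$ and $\mathcal D=\{1,\dots,N\}$, and set
$$
q_{a,\theta}=1-e^{-x_{a,\theta}},\qquad x_{a,\theta}=b^{-m\nu(a,\theta)},\qquad \nu(a,\theta)=\#\{i\le\theta: w_i=a\}. \tag{2}
$$
Each increase in difficulty weakens one configuration by the factor $b^m$. The configurations take turns in order of cost, so a dearer one is never weaker than a cheaper one.

**Table 1.** Values of $c_a/x_{a,\theta}$, which approximate $\gamma_{a,\theta}$, for $m=3$ and $k=2$. Bold entries mark the chain used in the lower bound.

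| | $\theta=1$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $a=1$ | $\mathbf{b^3}$ | $b^3$ | $b^3$ | $\mathbf{b^6}$ | $b^6$ | $b^6$ |
| $a=2$ | $b$ | $\mathbf{b^4}$ | $b^4$ | $b^4$ | $\mathbf{b^7}$ | $b^7$ |
| $a=3$ | $b^2$ | $b^2$ | $\mathbf{b^5}$ | $b^5$ | $b^5$ | $\mathbf{b^8}$ |

The clairvoyant's loss grows by only about a factor $b$ per state. Yet in each state, the configuration just weakened is worse than the best one by about $b^{m-1}$. A plan is thus pushed up the menu one step at a time, and it needs a new ride every $m$ states.

**Theorem 2 (Price of limited descents).** *Fix $m\ge2$, $k\ge1$, $\Delta\ge1$ and $K\ge1$, and let*
$$
\rho=\min\left\{K,\ \Delta^{\frac{m-1}{km+m-1}}\right\}.
$$
*Consider the instances with $m$ configurations, $G/c_1=\Delta$ and $\kappa\le K$ that satisfy Assumption 1(i)–(ii).*

*(a) Every such instance has $\mathrm{CR}_k^{\rm rand}\le4\rho$ and $\mathrm{CR}_k^{\rm det}\le(3+2\sqrt2)\rho$.*

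*(b) Some such instance has*
$$
\mathrm{CR}_k^{\rm prior}\ge\frac{\rho}{2(km+1)}\qquad\text{and}\qquad \mathrm{CR}_k^{\rm det}\ge\frac{\rho}{9m}.
$$

For Escalators the exponent is $(m-1)/(2m-1)$. It is $1/3$ for two configurations and $3/7$ for four, the menu size in the OSCAR experiments. Taking $m=2$, $k=1$ and $\Delta=K^3$ gives a lower bound of $K/6$. So no choice of attempt counts can give Escalators a guarantee that is sublinear in $\kappa$.

The deterministic bounds are uniform in $k$. For $m=2$ and $K=\Delta$, a ratio of at most $r$ requires $\Delta^{1/(2k+1)}\le18r$. Conversely, $\alpha<1/(k+1)$, so $k\ge\log_2\Delta$ rides give a ratio below 12 for every $m$. Under Assumption 1(i)–(ii), a constant deterministic ratio therefore takes $\Theta(\log\Delta)$ rides in the worst case.

The proofs are in Appendix EC.2.

### 3.3. The Worst Case over All Menus

The Escalator exponent approaches $1/2$ as the menu grows. The exact order over all menus has a logarithmic correction.

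**Theorem 3 (Price of escalation).** *Let $\Delta\ge4$ and $F=\sqrt{\Delta/\log_2\Delta}$.*

*(a) Under Assumption 1(ii), every instance with $G/c_1=\Delta$ has $\mathrm{CR}_1^{\rm det}\le24F$. This is achieved by an Escalator that depends only on the costs and $G$.*

*(b) Some instance with $G/c_1=\Delta$ and at most $2\log_2\Delta$ configurations satisfies Assumption 1(i)–(ii) and has $\mathrm{CR}_1^{\rm prior}\ge F/10$.*

The plan in part (a) makes about $2F$ calls at each doubling of the call price. The logarithmic saving arises because calls at many price levels all contribute to the chance of success on a hard task. By part (b), knowing all success probabilities and the prior improves the worst case of this simple plan by only a constant factor. Allowing descents reduces the ratio to 4.

The proof is in Appendix EC.3.

### 3.4. Exact Optimality under Single Crossing

The preceding lower bounds rely on violations of single crossing. When that condition holds, descents have no value under any prior.

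**Theorem 4 (Optimal escalation).** *Suppose Assumption 1(i) and (iii) hold.*

*(a) For every prior $\mu$, some Escalator minimizes $C_\mu$ over all plans.*

*(b) Some deterministic prior-free Escalator has ratio at most 4.*

*(c) The constant is optimal. For every $\eta>0$, there are an instance satisfying Assumption 1(i)–(iii) and a prior under which every plan has $C_\mu(\pi)\ge(4-\eta)L_\mu$.*

For part (a), consider a dear call followed by a cheaper one. If the cheaper call is at least as cost-effective under the current belief, we swap the two. Otherwise, single crossing lets us replace the cheaper call with a second dear call. Bu et al. (2026) make such a replacement only at the last call of a plan. We can make it anywhere, because the loss of any continuation is monotone in difficulty. Part (c) also shows that the randomized bound in Theorem 1(c) is optimal.

As an application, consider the Rasch model, which Wang et al. (2026) use to discuss LLM routing. Here $q_{a,\theta}=1/(1+e^{h_\theta-v_a})$, with ability $v_a$ increasing in $a$ and difficulty $h_\theta$ increasing in $\theta$. For $a<a'$, the ratio $q_{a',\theta}/q_{a,\theta}$ increases in $\theta$, so Theorem 4 applies. The parameter $\kappa$, however, is unbounded on this family. With two configurations, $x_{2,\theta}/x_{1,\theta}$ tends to 1 on very easy tasks and to $e^{v_2-v_1}$ on very hard ones.

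The proof of Theorem 4 is in Appendix EC.4.

## 4. Conclusion and Future Research Directions

With ordered difficulty, uncertainty about the state costs at most a factor 4. Under single crossing, an Escalator achieves this factor. If we assume ordered capability instead, the best Escalator can lose a factor of order $\sqrt{\Delta/\log\Delta}$, and each additional ride lowers the exponent by a known amount. These are worst-case statements, and we have not measured how often deployed menus violate single crossing.

Two mathematical questions remain. First, the best deterministic constant with unlimited descents lies between 4 and $3+2\sqrt2$. Second, for fixed $k\ge2$ and menus of any size, Theorem 2 identifies the exponent $1/(k+1)$ but not the logarithmic correction.

---

# E-Companion

## EC.1. Proofs of the Instance-Wise Bounds (Section 3.1)

### EC.1.1. Proof of Lemma 1

Let $\rho$ be the right-hand side. Take any chain and any $k$-ride selection, with position map $p$. The map $i\mapsto p(\theta_i)$ is a nondecreasing map of $\{1,\dots,N+1\}$ into itself, so it has a fixed point $i$. The selection uses $w_i$ in state $\theta_i$, and its stretch is at least $\gamma_{w_i,\theta_i}/L_{\theta_i}$. Hence $\chi_k\ge\rho$.

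For the converse, start a pointer at $i=1$ and visit the states of $\mathcal D$ in increasing order. At state $\theta$, while $\gamma_{w_i,\theta}>\rho L_\theta$, record $\theta_i=\theta$ and increase $i$ by one. Then set $p(\theta)=i$.

If the pointer passed $N+1$, the recorded chain would have all its ratios above $\rho$, which is impossible. The procedure therefore yields a $k$-ride selection with stretch at most $\rho$. ∎

### EC.1.2. Proof of Lemma 2

Split a $k$-ride plan into blocks along the track. For $i\le N$, let $y_i\in\{0,1,\dots,\infty\}$ be the length of block $i$, and put $f_i=(1-q_{w_i,\theta_i})^{y_i}$. Let block $N+1$ be a single stop, with $f_{N+1}=0$. Blocks after an infinite block are never reached.

For $j<i$ we have $\theta_j\le\theta_i$. By Assumption 1(i), all calls in block $j$ fail in state $\theta_i$ with probability at least $f_j$. So block $i$ is reached in that state with probability at least $\prod_{j<i}f_j$. Once reached, its expected cost is the geometric sum $\gamma_{w_i,\theta_i}(1-f_i)$. Therefore
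$$
\sum_{i=1}^{N+1}\frac{C(\pi\mid\theta_i)}{\gamma_{w_i,\theta_i}}\ \ge\ \sum_{i=1}^{N+1}(1-f_i)\prod_{j<i}f_j\ =\ 1.
$$

Let $Z=\sum_i1/\gamma_{w_i,\theta_i}$. For each $i$, place prior mass $1/(Z\gamma_{w_i,\theta_i})$ on $\theta_i$, adding masses when states coincide. This prior does not depend on the plan. It gives $C_\mu(\pi)\ge1/Z$ and $L_\mu=Z^{-1}\sum_iL_{\theta_i}/\gamma_{w_i,\theta_i}$. ∎

### EC.1.3. Proof of Lemma 3

Step 1 of the algorithm assigns stop to a final segment of the states. It preserves the stretch bound and the $k$-ride property. Every other state is assigned a configuration whose cost is at most $\rho L_\theta<G$.

The function $a(B)$ is a right-continuous step function that equals stop for $B\ge\rho G$. For a $k$-ride selection it moves forward along the track, so increasing levels produce a $k$-ride plan.

If $\theta'$ is the last state with $\rho L_{\theta'}\le B$, then $c_{a(B)}\le\gamma_{a(B),\theta'}\le B$. With Assumption 1(i), this gives
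$$
q_{a(B),\theta}\ge\frac{c_{a(B)}}{B}\qquad\text{whenever } B\ge\rho L_\theta\text{ or } a(B)\text{ is stop}. \tag{EC.1}
$$
Fix a state $\theta$ and write $T=\rho L_\theta$.

**Step 1: Rule R.** Mark each point $B$ of the process as successful with probability $q_{a(B),\theta}$, independently. By (EC.1), successful points have intensity at least $2/B$ on $[T,\infty)$. For $B\ge T$, the probability that no successful point lies below $B$ is thus at most $(T/B)^2$.

A point is paid for exactly when no earlier point is successful. Cost times intensity equals 2 at every level. Since the process has independent increments, the expected loss is
$$
\int_{\rho L_1}^\infty2\Pr(\text{no successful point below }B)\,dB\ \le\ 2T+2\int_T^\infty\frac{T^2}{B^2}\,dB=4T.
$$

**Step 2: Rule E is well defined.** For a one-ride selection, $c_{a(B)}$ is nondecreasing. So $\psi(B)=B-c_{a(B)}/2$ is right-continuous, jumps only downward and tends to infinity. Also, $\psi(B_i)<B_i$.

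Let $B^*=\inf\{B\ge B_i:\psi(B)\ge B_i\}$. Right-continuity gives $\psi(B^*)\ge B_i$, and hence $B^*>B_i$. The left limit of $\psi$ at $B^*$ is at most $B_i$, and there is no upward jump. Thus $\psi(B^*)=B_i$, and $B_{i+1}=B^*$.

**Step 3: Rules D and E.** Each call raises the level by at least $c_1/(1+\sqrt2)$, so both plans are finite. Let $\hat c_i$ be the cost of the $i$th action and $\hat q_i$ its success probability in state $\theta$. We define numbers $t_i$ such that
$$
t_0\ge0,\qquad t_i=t_{i-1}+\hat c_i,\qquad \lambda B_i\le t_i\le\lambda'B_i\qquad(i\ge1).
$$

- For Rule E, take $\lambda=\lambda'=2$ and $t_0=2B_1-\hat c_1$. Then $t_i=2B_i$.
- For Rule D, take $\lambda=1+\sqrt2$, $\lambda'=\lambda+1$ and $t_0=\lambda B_1$. Then $t_i=\lambda B_i+\hat c_i$, and $\hat c_i\le B_i$.

Let $j$ be the first index at which $B_j\ge T$ or the action is stop. For $i\ge j$, (EC.1) gives $\hat q_i\ge\lambda\hat c_i/t_i$.

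Let $W_i$ be the expected loss from action $i$ onward, given that it is reached, with value zero after the last action. We claim that $W_i\le t_{i-1}/(\lambda-1)$ for $i\ge j$. This follows by backward induction:
$$
W_i=\hat c_i+(1-\hat q_i)W_{i+1}\le\hat c_i+\left(1-\frac{\lambda\hat c_i}{t_i}\right)\frac{t_i}{\lambda-1}=\frac{t_{i-1}}{\lambda-1}.
$$
The actions before $j$ cost at most $t_{j-1}$. The expected loss is therefore at most $\lambda t_{j-1}/(\lambda-1)$.

If $j>1$, then $t_{j-1}\le\lambda'B_{j-1}<\lambda'T$. If $j=1$, then $t_0\le t_1\le\lambda'\rho L_1\le\lambda'T$. So the loss is at most $\lambda\lambda'T/(\lambda-1)$. This equals $4T$ for Rule E and $(3+2\sqrt2)T$ for Rule D. ∎

### EC.1.4. Proof of Theorem 1

Take a maximizing chain in Lemma 1. Each of the $km+1$ terms in the sum of Lemma 2 is at most $1/\chi_k$, which proves the lower bound in (a). Applying Lemma 3 to a $k$-ride selection with stretch $\chi_k$ proves the upper bounds in (a) and (b). Applying it to the clairvoyant's selection, which has stretch 1, proves (c). ∎

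## EC.2. Proofs for a Menu of Given Size (Section 3.2)

### EC.2.1. Proof of Proposition 1

**Proof of part (a).** Let $\underline a(\theta)$ be the smallest configuration that minimizes $\gamma_{a,\theta}$ over $a\le m$. Define $\sigma(\theta)=\max_{\theta'\le\theta}\underline a(\theta')$, which is nondecreasing.

Suppose $a'=\sigma(\theta)$ exceeds $a=\underline a(\theta)$. Then $a'=\underline a(\theta')$ for some $\theta'<\theta$, so $\gamma_{a',\theta'}<\gamma_{a,\theta'}$. Single crossing gives $\gamma_{a',\theta}\le\gamma_{a,\theta}$. Hence $\sigma(\theta)$ is always a minimizing configuration. Replacing it by stop on the final segment where $L_\theta=G$ gives a one-ride selection with stretch 1.

**Proof of part (b).** A one-ride selection is also a $k$-ride selection, so $\chi_k\le\chi_1$.

Let $s$ attain $\kappa$. Following Bu et al. (2026), put $\tau_\theta=\min_a x_{a,\theta}/s_a$ and $\tilde q_{a,\theta}=1-e^{-\tau_\theta s_a}$. Then
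$$
\tilde q_{a,\theta}\le q_{a,\theta}\le1-e^{-\kappa\tau_\theta s_a}\le\kappa\tilde q_{a,\theta}.
$$
The auxiliary instance satisfies Assumption 1(i), because $\tau_\theta$ is nonincreasing.

It also satisfies single crossing. Let $a<a'$. If $s_{a'}\le s_a$, then $\tilde\gamma_{a',\theta}\ge\tilde\gamma_{a,\theta}$ in every state. If $s_{a'}>s_a$, then $\tilde q_{a',\theta}/\tilde q_{a,\theta}$ is nondecreasing in $\theta$, because
$$
\frac{\partial}{\partial\tau}\ln(1-e^{-\tau s})=\frac{s}{e^{\tau s}-1}
$$
is decreasing in $s$.

Applying part (a) to the auxiliary instance gives a one-ride selection with $\gamma_{\sigma(\theta),\theta}\le\tilde\gamma_{\sigma(\theta),\theta}=\tilde L_\theta\le\kappa L_\theta$.

**Proof of part (c).** Normalize $c_1=1$, so that $G=\Delta$. Let $\rho=\Delta^\alpha\ge1$, and suppose that $\chi_k>\rho$. By Lemma 1, there is a chain such that, with $\ell_i=L_{\theta_i}$,
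$$
\gamma_{w_i,\theta}>\rho\ell_i\qquad\text{for all }\theta\ge\theta_i,\quad i=1,\dots,N+1. \tag{EC.2}
$$
The $\ell_i$ are nondecreasing. The last inequality reads $G>\rho\ell_{N+1}$, so each $\ell_i$ is attained by a configuration. We will prove
$$
\ell_{tm}\ge\rho^{tm/(m-1)},\qquad t=1,\dots,k. \tag{EC.3}
$$
The case $t=k$ gives $\Delta>\rho^{1+km/(m-1)}=\Delta$, a contradiction.

*Step 1: two consequences of the chain.* Any $m$ consecutive positions among $1,\dots,N$ contain every configuration. By (EC.2),
$$
\ell_{i+m-1}>\rho\ell_i\qquad\text{whenever }i+m-1\le N. \tag{EC.4}
$$
Assumption 1(ii) gives
$$
\gamma_{a,\theta}\ge(c_a/c_j)\,\gamma_{j,\theta}\qquad\text{for }a\le j\le m. \tag{EC.5}
$$
Suppose that $i\le N$ and $c_{w_i}\le\rho$. By (EC.2) and (EC.5), every $a\le w_i$ has $\gamma_{a,\theta_i}>\ell_i$. Hence
$$
\text{every optimal configuration in state }\theta_i\text{ is larger than }w_i. \tag{EC.6}
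$$
In particular, $c_m>\rho$. Let $d=\max\{j\le m:c_j\le\rho\}$, so that $1\le d\le m-1$.

*Step 2: the first $d$ rides.* Let $t\le\min\{d,k\}$. The cost gaps $g_j=c_{j+1}/c_j$, for $j=1,\dots,d$, have product $c_{d+1}>\rho$. Choose the $t$ largest gaps, and list their indices as $j_1>\dots>j_t$. Then $\prod_{s\le t} g_{j_s}\ge\rho^{t/d}$.

Put $u_s=\ell_{(s-1)m+j_s}$. We claim that every configuration $a$ satisfies
$$
\gamma_{a,\theta}\ge\rho u_s\min\{1,\ c_a/c_{j_s}\}\qquad\text{for }\theta\ge\theta_{sm}. \tag{EC.7}
$$
For $a\ge j_s$, this follows from (EC.2) at position $(s-1)m+a$. For $a<j_s$, combine the case $a=j_s$ with (EC.5).

We now bound the $u_s$ in turn.

- By (EC.6), an optimal configuration in state $\theta_{j_1}$ costs at least $c_{j_1+1}$. Hence $u_1/c_{j_1}\ge g_{j_1}$.
- For $s<t$, an optimal configuration in state $\theta_{sm+j_{s+1}}$ is at least $j_{s+1}+1$, again by (EC.6). Since $j_{s+1}+1\le j_s$, inequality (EC.7) gives
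$$
\frac{u_{s+1}}{c_{j_{s+1}}}\ge\rho\,g_{j_{s+1}}\,\frac{u_s}{c_{j_s}}.
$$
- In state $\theta_{tm}$, inequality (EC.7) and $c_a\ge1$ give $\ell_{tm}\ge\rho u_t/c_{j_t}$.

Together these yield
$$
\ell_{tm}\ge\rho^t\prod_{s\le t}g_{j_s}\ge\rho^{t+t/d}.
$$
Since $d\le m-1$, this proves (EC.3) for $t\le\min\{d,k\}$.

*Step 3: later rides.* If $d<t\le\min\{m-1,k\}$, then (EC.4) and Step 2 give
$$
\ell_{tm}\ge\rho^{t-d}\ell_{dm}\ge\rho^{t+1}\ge\rho^{tm/(m-1)}.
$$
If $m\le t\le k$, then $m$ applications of (EC.4) give $\ell_{tm}\ge\rho^m\ell_{(t-m+1)m}$. Inequality (EC.3) follows by induction on $t$. ∎

### EC.2.2. Proof of Theorem 2

Part (a) follows from Theorem 1 and Proposition 1(b)–(c). We prove part (b).

**Step 1: properties of the sawtooth instance.** The count $\nu(a,\theta)$ in (2) is nondecreasing in $\theta$ and nonincreasing in $a$. So Assumption 1(i)–(ii) holds.

We have $c_a/x_{a,\theta}=b^{i-1}$, where $i=a+m\nu(a,\theta)$ is the least integer above $\theta$ that is congruent to $a$ modulo $m$. As $a$ varies, these values are $b^\theta,\dots,b^{\theta+m-1}$, and the largest belongs to $a=w_\theta$. Choosing $s_a=c_a$ shows that $\kappa\le b^{m-1}$.

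Since $x_{a,\theta}\le1$, we have $(1-1/e)x_{a,\theta}\le q_{a,\theta}\le x_{a,\theta}$. For every reward $G$, it follows that
$$
L_\theta\le\frac{e}{e-1}\,b^\theta,\qquad \gamma_{w_\theta,\theta}\ge b^{\theta+m-1},\qquad\theta=1,\dots,N. \tag{EC.8}
$$
Now choose $b=\rho^{1/(m-1)}$ and $G=\Delta$. Then $\kappa\le\rho\le K$ and $G\ge\rho^{1/\alpha}=\rho b^N$.

**Step 2: a known prior.** For the chain $(1,2,\dots,N,N)$, each term in the sum of Lemma 2 is at most $2/\rho$. Hence $\mathrm{CR}_k^{\rm prior}\ge\rho/(2(N+1))$.

**Step 3: deterministic plans.** The claim is trivial if $\rho<2$, so assume $b^m\ge\rho\ge2$. Let $y_i$ be the length of block $i$ in a $k$-ride plan, and put $z_i=y_ix_{w_i,i}$.

In state $j\ge i$, all calls in block $i$ fail with probability $\exp(-z_ib^{-m\lfloor(j-i)/m\rfloor})$. Moreover,
$$
\sum_{i\le j}b^{-m\lfloor(j-i)/m\rfloor}\le\frac{m}{1-b^{-m}}\le2m .
$$
Let $\varepsilon=1/(2m)$. There are two cases.

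- Suppose some $z_j$ exceeds $\varepsilon$, and take the first such $j$. In state $j$, block $j$ is reached with probability at least $e^{-(2m-1)\varepsilon}=e^{\varepsilon-1}$. By (EC.8),
$$
C(\pi\mid j)\ge e^{\varepsilon-1}\rho b^j(1-e^{-\varepsilon})\ge\frac{\rho b^j}{2em}.
$$
- Otherwise the plan is finite. In state $N$ it reaches stop with probability at least $1/e$, so $C(\pi\mid N)\ge\rho b^N/e$.

In both cases, (EC.8) gives $\mathrm{CR}(\pi)\ge(e-1)\rho/(2e^2m)>\rho/(9m)$. ∎

## EC.3. Proof of Theorem 3 (Section 3.3)

Normalize $c_1=1$, and write $l=\log_2\Delta\ge2$.

**Proof of part (a).** Let $r=\lceil2F\rceil$. Then $r\le3F$ and $r<\sqrt{2\Delta}+1<\Delta$. Since $16\sqrt\Delta\ge l$, we also have $2r\ge4F\ge\Delta^{1/4}$. Therefore
$$
r^2\log_2(2r)\ge\frac{4\Delta}{l}\cdot\frac l4=\Delta. \tag{EC.9}
$$

Let $J\ge1$ be the least integer with $r2^J\ge\Delta$. In stage $j=0,\dots,J$, the plan makes $r$ calls to the highest-index configuration with cost at most $2^j$. It then stops. This plan is an Escalator. Its realized loss is always less than $r2^{J+1}+\Delta<5\Delta$, so its ratio is at most 5 in any state with $L_\theta=\Delta$.

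In any other state, $L_\theta=c/q$ for a configuration with cost $c\ge1$ and success probability $q$. Let $j_0=\lceil\log_2c\rceil$. For the analysis, extend the stages indefinitely and draw an outcome for every call. By Assumption 1(ii), each call from stage $j_0$ onward succeeds with probability at least $q$.

Let $X$ count these calls up to and including their first success. Then $\mathbb E X\le1/q$, and that success lies in stage $j=j_0+\lceil X/r\rceil-1$. The realized loss is at most $r2^{j+1}$. This is immediate if $j\le J$, and otherwise it follows from $r2^{J+1}+\Delta\le r2^{J+2}$. Since $2^{j_0}<2c$, the realized loss is at most
$$
\min\{4rc\,2^{X/r},\ 5\Delta\}.
$$

The inequality $2^{X/r}\le2X$ holds at both ends of the interval $[1,r\log_2(2r)]$, and hence throughout it by convexity. Beyond this interval, (EC.9) gives $5\Delta\le5rX$. In either case the realized loss is at most $8rcX$. Its expectation is at most $8rL_\theta\le24FL_\theta$.

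**Proof of part (b).** Use the sawtooth instance with $k=1$, $b=2$, $G=\Delta$ and $m=\lceil\log_2\sqrt{\Delta l}\,\rceil$. Then $2\le m\le2l$ and $\sqrt{\Delta l}\le2^m\le2\sqrt{\Delta l}$.

By (EC.8), the sum in Lemma 2 for the chain $(1,\dots,m,m)$ is at most
$$
\frac e{e-1}\left(\frac{m}{2^{m-1}}+\frac{2^m}{\Delta}\right)\le\frac e{e-1}\left(\frac4F+\frac2F\right)<\frac{10}F .
$$
Lemma 2 gives the result. ∎

## EC.4. Proof of Theorem 4 (Section 3.4)

**Proof of part (a).**

*Step 1: a finite horizon.* Consider the optimal plans among those with at most $H$ calls before stop. Choose one with the largest sum of configuration indices and, subject to that, the fewest inversions. Suppose it has consecutive calls $a',a$ with $a'>a$.

Let $r_\theta$ be the joint probability that the state is $\theta$ and this pair is reached. Put
$$
d_\theta=\frac{q_{a',\theta}}{c_{a'}}-\frac{q_{a,\theta}}{c_a}.
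$$
By (1), swapping the two calls changes the loss by $c_ac_{a'}\sum_\theta r_\theta d_\theta$. This is the interchange identity of Bu et al. (2026). The swap keeps the index sum and removes an inversion, so it must strictly increase the loss. Thus
$$
\sum_\theta r_\theta d_\theta>0. \tag{EC.10}
$$

Let $W_\theta$ be the loss of the continuation after the pair. By (1) and Assumption 1(i), $W_\theta$ is nonnegative and nondecreasing in $\theta$. The same holds for $f_\theta=(1-q_{a',\theta})W_\theta$.

Let $\theta_0$ be the first state with $d_{\theta_0}>0$. Single crossing and $d_o=0$ give $d_\theta\ge0$ for all $\theta\ge\theta_0$. So $(f_\theta-f_{\theta_0})d_\theta\ge0$ in every state. With (EC.10), this gives
$$
\sum_\theta r_\theta f_\theta d_\theta\ge f_{\theta_0}\sum_\theta r_\theta d_\theta\ge0. \tag{EC.11}
$$

Compared with deleting the second call of the pair, placing configuration $j$ in that position lowers the loss by
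$$
\beta(j)=\sum_\theta r_\theta(1-q_{a',\theta})(q_{j,\theta}W_\theta-c_j).
$$
Deletion is allowed, so optimality gives $\beta(a)\ge0$. Inequality (EC.11) says that $\beta(a')/c_{a'}\ge\beta(a)/c_a$. Since $c_{a'}\ge c_a$, we obtain $\beta(a')\ge\beta(a)$.

Replacing $a$ by $a'$ thus preserves optimality and raises the index sum, a contradiction. The chosen plan, which we call $\pi_H$, is an Escalator.

*Step 2: an infinite horizon.* Suppose an infinite plan has finite $C_\mu$. In each state of positive prior mass, the failure products in (1) are summable and so tend to zero. Stopping this plan after $H$ calls gives losses that converge to its loss. Hence $C_\mu(\pi_H)\to\inf_\pi C_\mu(\pi)$.

Pad each $\pi_H$ with repeated stops, which does not change (1). By a diagonal argument, a subsequence converges coordinatewise to a nondecreasing sequence $\pi^*$. The terms in (1) are nonnegative, so Fatou's lemma gives $C_\mu(\pi^*)\le\inf_\pi C_\mu(\pi)$. Thus $\pi^*$ is an optimal Escalator.

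**Proof of part (b).** Combine Proposition 1(a) with Theorem 1(b).

**Proof of part (c).** Fix $\varepsilon,\delta\in(0,1)$, let $\mathcal D=\{1,\dots,m\}$, and set
$$
c_a=\varepsilon(a+1),\qquad q_{a,\theta}=\varepsilon\,\delta^{\max\{\theta-a,\,0\}},\qquad G=4(m+1).
$$
Conditions (i) and (ii) are immediate. Condition (iii) holds because $q_{a',\theta}/q_{a,\theta}$ is nondecreasing in $\theta$ for $a<a'$.

Use the prior $\mu_\theta=1/(\theta(\theta+1))$ on $\mathcal D$, with $\mu_o=1/(m+1)$. Since $L_\theta\le\theta+1$, we have $L_\mu\le\ln m+5$.

By part (a), some optimal plan is an Escalator. Its loss is at most $G$, and it pays for all its calls in state $o$. It therefore has at most $G/(\mu_oc_1)$ calls. The optimal loss is thus a minimum over a finite set of Escalators that does not depend on $\delta$, and each of their losses is a polynomial in $\delta$. It suffices to bound these losses at $\delta=0$, where $q_{a,\theta}=\varepsilon$ for $\theta\le a$ and $q_{a,\theta}=0$ otherwise.

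Consider a call to $a$ in such an Escalator. Let $R$ be the prior probability that the call is reached, and let $R'$ be the probability that it is reached and fails. The states above $a$ have total mass $1/(a+1)$, and no earlier call can succeed in them. Hence
$$
R-R'=\varepsilon\left(R-\frac1{a+1}\right),\qquad R'\ge(1-\varepsilon)R.
$$
The call contributes $\varepsilon(a+1)R$ to the loss. Using $((a+1)R-2)^2\ge0$, we obtain
$$
\varepsilon(a+1)R\ \ge\ 4\,\frac{R-R'}{R}\ \ge\ 4(1-\varepsilon)\frac{R-R'}{R'}\ \ge\ 4(1-\varepsilon)\ln\frac R{R'}.
$$

Let $R_{\rm end}\ge1/(m+1)$ be the probability of reaching stop. Summing over the calls gives
$$
C_\mu(\pi)\ge4(1-\varepsilon)\ln\frac1{R_{\rm end}}+4(m+1)R_{\rm end}\ge4(1-\varepsilon)\ln(m+1),
$$
where the last step uses $u\ge(1-\varepsilon)\ln u$ for $u=(m+1)R_{\rm end}\ge1$.

Choose $\varepsilon$ small and $m$ large so that $4(1-\varepsilon)\ln(m+1)/(\ln m+5)>4-\eta$. By continuity, every plan has $C_\mu(\pi)\ge(4-\eta)L_\mu$ for all sufficiently small $\delta>0$. ∎
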